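\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ov}{\overline}
\numberwithin{equation}{section}

\begin{document}

\title{Robust Utility Duality under Time-Averaged\\ Drift and Volatility Uncertainty}
\author{Claude}
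\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust utility maximisation for continuous, arbitrage-free prices when only the time averages of drift and volatility are known to lie in a convex, compact, uniformly elliptic set $\Theta$. Utility functions are concave, nondecreasing and nonconstant on the positive half-line, and grow at most like $x^p$ for some $p<1$. The dual value function is the same as under the usual constraint at every instant, but a duality gap can open. We show that duality holds for all $\Theta$ if and only if the utility function is twice continuously differentiable with a convex risk tolerance vanishing at zero. In this case we construct an optimal strategy. Duality holds for all utility functions if and only if the least Sharpe ratio of $\Theta$ does not decrease when drift and volatility vary separately. The latter condition also decides whether bounded continuous claims suffice for logarithmic utility.
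\end{abstract}

\section{Introduction}

The aim of this paper is to find out what remains of robust utility duality when drift and volatility are known only on average over time. For a concave, nondecreasing function $U\colon(0,\infty)\to\R$ with conjugate $V$, the primal and the dual problem are
\begin{equation}\label{eq:uv}
u(x):=\sup_{g\in\cC(x)}\inf_{\P\in\cP}\E_\P[U(g)],
\qquad
v(y):=\inf_{\substack{\P\in\cP,\ \Q\in\cD\\ \Q\ll\P}}\E_\P\big[V\big(y\tfrac{d\Q}{d\P}\big)\big].
\end{equation}
Here $\cP$ is a set of models, $\cC(x)$ consists of the nonnegative claims which can be superhedged with capital $x$, and $\cD$ is a set of pricing measures. We say that \emph{duality holds} if
\begin{equation}\label{eq:conj}
u(x)=\inf_{y>0}\big[v(y)+xy\big],\qquad v(y)=\sup_{x>0}\big[u(x)-xy\big],\qquad x,y>0.
\end{equation}
For a single model this is due to Kramkov~\&~Schachermayer~\cite{KS}. For nondominated models in continuous time, Denis~\&~Kervarec~\cite{DK} treated bounded utility functions. Bartl, Kupper~\&~Neufeld~\cite{BKN} obtained a general theorem for convex and compact sets $\cP$ and $\cD$ from a bipolar relation on the bounded continuous functions. Their main example consists of the laws whose differential characteristics $(b_t,c_t)$ stay in a given set $\Theta$. Criens~\&~Niemann~\cite{CN} let $\Theta$ depend on time and path; see \cite{BP,NN18,Schied} for explicit solutions in related settings.

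The example of \cite{BKN} restricts the drift at every instant. Statistical information on the drift, however, concerns long periods. It is therefore natural to require only that
\begin{equation}\label{eq:average}
\frac1T\int_0^T(b_t,c_t)\,dt\in\Theta\qquad\P\mbox{-a.s.}
\end{equation}
The investor then knows how much drift will come, but not when. The resulting set of models is not compact. In general it is not convex either, since mixing two models replaces the drift by a filtered one, which need not satisfy \eqref{eq:average}.

The dual problem does not notice the change. Under both constraints, $v$ is the dual value function of the Black--Scholes model with Sharpe ratio
\begin{equation}\label{eq:theta}
\theta(\Theta):=\min_{(b,c)\in\Theta}\sqrt{b^\top c^{-1}b}\,;
\end{equation}
see Proposition~\ref{prop:dual}. So the question is whether the investor can still secure the Black--Scholes value. We give two characterisations, for convex, compact and uniformly elliptic sets $\Theta$ and for nonconstant utility functions which grow at most like $x^p$ with $p<1$.

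Our first result states that duality holds for every $\Theta$ if and only if $U$ is twice continuously differentiable and its \emph{risk tolerance} $r:=-U'/U''$ is convex with $r(0+)=0$; see Theorem~\ref{thm:U}. Thus duality always holds for logarithmic and power utility and for $\log x-x^{-1}$. It can fail for exponential utility on the half-line and for $\log x-x^{-2}$, already when $\Theta$ is a line segment.

Our second result states that duality holds for every $U$ if and only if $\theta(\Theta)=\theta(\Theta_b\times\Theta_c)$, where $\Theta_b$ and $\Theta_c$ are the projections of $\Theta$; see Theorem~\ref{thm:Theta}. If this condition fails, then bounded continuous claims do not achieve the value even for logarithmic utility, in contrast to \cite[Theorem~2.10(iv)]{BKN}. In particular, the first result cannot be obtained by an argument on continuous claims.

Let us describe the strategy behind the first result. The investor trades one fund, the growth optimal one of the worst Black--Scholes model. She follows the optimal strategy of that model, but measures time by the realised variance of the fund. Two things can go wrong. First, the horizon may arrive before the planned variance has been used. This is harmless if a Gaussian inequality holds, and we show that this inequality is equivalent to convex risk tolerance; see Lemma~\ref{le:gauss}. Second, the variance may be used up early. Then she cannot stop trading, because an arbitrary amount of drift may still be owed to her. From then on she invests according to the \emph{tangent of $r$ at the running maximum of her wealth}. For this rule, a suitably modified utility of wealth plus outstanding drift is a submartingale in every model, although she never observes the outstanding drift.

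Several ingredients are known. Hedging on the clock of realised variance goes back to Bick~\cite{Bick} and Mykland~\cite{Mykland}; see also \cite{BKN20}. Dokuchaev~\cite{Dok} solved maximin problems for general utility by the heat equation when the coefficients, including the drift, are observed. The transformation of the Merton problem to the heat equation, and the role of convex risk tolerance for horizon effects, appear in \cite{GZ,KZ,Xia}. Between two maxima our rule is a constant proportion portfolio insurance \cite{BlackPerold}, and resetting at the maximum is familiar from Az\'ema~\&~Yor~\cite{AY} and from drawdown constraints \cite{GrossmanZhou}. No drawdown constraint is imposed here. To our knowledge, duality under \eqref{eq:average} has not been studied before. When a gap occurs, we bound $u$ but do not compute it.

The paper proceeds as follows. Section~\ref{sec:abstract} states the guarantee achieved by our strategy for a single semimartingale. Section~\ref{sec:main} contains the results under \eqref{eq:average}. The proofs are in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and the Appendix solves the equation which defines the strategy.

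\section{Main result in the abstract setting}\label{sec:abstract}

We fix $T\in(0,\infty)$. A utility function is a concave, nondecreasing map $U\colon(0,\infty)\to\R$. We set $U(0):=U(0+)$ and $V(y):=\sup_{x\geq0}[U(x)-xy]$ for $y\geq0$. An expectation is $-\infty$ if the negative part is not integrable. The letter $K$ denotes constants which may change from line to line. The following condition is in force throughout.

\begin{assumption}\label{ass:U}
The utility function $U$ is not constant, and there is $p\in(0,1)$ such that $U(x)\leq K(1+x^p)$ for all $x>0$.
\end{assumption}

Let $\xi$ be a standard normal variable. For $s\geq0$, the value functions of a Black--Scholes model with integrated squared Sharpe ratio $s$ are
\begin{equation*}
v_s(y):=\E\big[V\big(ye^{-\sqrt s\xi-s/2}\big)\big],\quad y>0,
\qquad
u_s(x):=\inf_{y>0}\big[v_s(y)+xy\big],\quad x\geq0.
\end{equation*}
In particular $u_0=U$. For $w\in\R$, let $G(w)$ be the largest maximiser of $x\mapsto U(x)-e^{-w}x$ on $[0,\infty)$, and put $\Psi:=U\circ G$. We write
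\begin{equation*}
G_s(w):=\E[G(w+\sqrt s\xi)],\qquad \Psi_s(w):=\E[\Psi(w+\sqrt s\xi)].
\end{equation*}

\begin{definition}\label{def:CRT}
We say that $U$ has \emph{convex risk tolerance} if $U$ is twice continuously differentiable with $U'>0>U''$, and $r:=-U'/U''$ is convex with $r(0+)=0$.
\end{definition}

\begin{remark}
Every positive, convex and Lipschitz function $r$ with $r(0+)=0$ is the risk tolerance of a utility function satisfying Assumption~\ref{ass:U}. Logarithmic and power utility correspond to linear $r$.
\end{remark}

On a filtered probability space satisfying the usual conditions, let $W=A+N$ be a continuous real semimartingale with finite variation part $A$ and local martingale part $N$, both starting at zero. Put $\tau:=\langle W\rangle$.

\begin{assumption}\label{ass:W}
The random variable $\tau_T$ is bounded, and $W$ admits an equivalent local martingale measure.
\end{assumption}

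Let $\kappa>0$, and let $x>0$ satisfy $U(x)<\sup U$. By Lemma~\ref{le:basic} there is a unique $w_0\in\R$ with $G_\kappa(w_0)=x$. Define
\begin{equation*}
\sigma:=\inf\{t\colon\tau_t\geq\kappa\}\wedge T.
\end{equation*}

\begin{theorem}\label{thm:abstract}
Let Assumptions~\ref{ass:U}~\&~\ref{ass:W} hold. Moreover, assume one of the following:
\begin{enumerate}[(1)]
\item $U$ has convex risk tolerance and $A_T\geq\frac12(\kappa+\tau_T)$ a.s.;
\item $\tau_T\leq\kappa\leq A_T$ a.s.
\end{enumerate}
Then there is a $W$-integrable predictable process $h$ such that $X:=x+(h\cdot W)$ has the following properties:
\begin{enumerate}[(i)]
\item $X\geq0$ and $\E[U(X_T)]\geq u_\kappa(x)$.
\item For $t<\sigma$ we have $h_t=G'_{\kappa-\tau_t}(w_0+W_t)$. For $t>\sigma$ we have $h_t=0$ in case~(2), whereas in case~(1)
\begin{equation}\label{eq:rule}
h_t=r(\ov X_t)+r'_+(\ov X_t)\,(X_t-\ov X_t),\qquad\ov X_t:=\max_{\sigma\leq s\leq t}X_s.
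\end{equation}
\item In each case, $h$ and $X$ are predictable Borel functionals of the paths of $(W,\tau)$ which depend only on $U$, $\kappa$ and $x$.
\end{enumerate}
\end{theorem}

\begin{remark}
The process $A-\frac12\tau$ is the drift of $\log\mathcal E(W)$. Case~(1) thus turns a lower bound on the cumulative logarithmic drift of one portfolio into a guarantee for every investor with convex risk tolerance. By Item~(iii), she needs no further knowledge of the model.
\end{remark}

\section{Main results under time-averaged uncertainty}\label{sec:main}

Let $\Omega$ be the space of continuous paths $[0,T]\to\R^d$ starting at zero, with canonical process $S$ and raw filtration $(\cF_t)$. We write $C_b$ for the bounded continuous functions on $\Omega$, and $\mathbb S^d_{++}$ for the symmetric positive definite matrices.

\begin{assumption}\label{ass:Theta}
The set $\Theta\subseteq\R^d\times\mathbb S^d_{++}$ is nonempty, convex and compact.
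\end{assumption}

Let $\cP$ be the set of all laws $\P$ on $\Omega$ under which $S$ is a semimartingale with absolutely continuous characteristics, $S$ admits an equivalent local martingale measure, and the differential characteristics satisfy \eqref{eq:average}.

Strategies and claims are as in \cite[Section~3]{BKN}. That is, $\mathbb G$ is the right-continuous version of the universally completed filtration enlarged by the $\cP$-polar sets. The set $\cH$ consists of the $\mathbb G$-predictable processes $H$ such that, under each $\P\in\cP$, the integral $(H\cdot S)$ exists and is bounded from below. We define
\begin{align*}
\cC(x)&:=\big\{g\geq0\mbox{ universally measurable}\colon g\leq x+(H\cdot S)_T\ \cP\mbox{-q.s.\ for some }H\in\cH\big\},\\
\cD&:=\big\{\Q\colon S\mbox{ is a $\Q$-local martingale and }\Q\approx\P\mbox{ for some }\P\in\cP\big\},
\end{align*}
and $u$, $v$ by \eqref{eq:uv}. Finally, we fix a minimiser $(b_*,c_*)$ in \eqref{eq:theta} and set
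\begin{equation*}
\theta:=\theta(\Theta),\qquad\kappa:=\theta^2T,\qquad\pi:=c_*^{-1}b_*,\qquad W:=\pi^\top S.
\end{equation*}

\begin{proposition}\label{prop:dual}
Let Assumptions~\ref{ass:U}~\&~\ref{ass:Theta} hold. Then $v=v_\kappa$ and $u\leq u_\kappa$. In particular, duality holds if and only if $u=u_\kappa$ on $(0,\infty)$.
\end{proposition}

\begin{remark}
The laws on $\Omega$ with $(b_t,c_t)\in\Theta$ at every instant form a subset of $\cP$ which contains the model with constant characteristics $(b_*,c_*)$. Hence their dual value function is $v_\kappa$ as well. If $U(0)>-\infty$, their primal value function is $u_\kappa$ by \cite[Theorem~3.4]{BKN}. The gap $u_\kappa-u$ is then exactly the loss from knowing only the averages.
\end{remark}

\subsection{Main result for a fixed utility function}

As a test case we take one asset whose drift is an affine function of its variance:
\begin{equation}\label{eq:segment}
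\Theta_0:=\big\{(\mu_0+\mu_1c,\,c)\colon\underline c\leq c\leq\ov c\big\},
\qquad\mu_0,\mu_1>0,\quad0<\underline c<\tfrac{\mu_0}{\mu_1}\leq\ov c.
\end{equation}

\begin{theorem}\label{thm:U}
Let $U$ satisfy Assumption~\ref{ass:U}, and let $\Theta_0$ be any set of the form \eqref{eq:segment}. Then the following are equivalent:
\begin{enumerate}[(i)]
\item duality holds for every $d$ and every $\Theta$ satisfying Assumption~\ref{ass:Theta};
\item for $\Theta=\Theta_0$ there is $x>0$ with $U(x)<\sup U$ and $u(x)=\inf_{y>0}[v(y)+xy]$;
\item $U$ has convex risk tolerance.
\end{enumerate}
In this case the supremum defining $u(x)$ is attained for all $\Theta$ and $x>0$. If $\theta>0$, an optimal strategy is $H=h\pi$ with $h$ from Theorem~\ref{thm:abstract}(1). If $\theta=0$, then $H=0$ is optimal.
\end{theorem}

Smoothness of $U$ and the Inada conditions are not assumed; they follow from Item~(ii).

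\begin{corollary}\label{co:examples}
Let Assumption~\ref{ass:Theta} hold.
\begin{enumerate}[(I)]
\item Duality holds for $U(x)=\log x$, for $U(x)=x^q/q$ with $0\neq q<1$, and for $U(x)=\log x-x^{-1}$.
\item Let $\Theta=\Theta_0$, and let $U(x)$ be $-e^{-\lambda x}$ with $\lambda>0$, or $\log(1+x)$, or $\log x-x^{-2}$. Then $u(x)<\inf_{y>0}[v(y)+xy]$ for every $x>0$.
\end{enumerate}
\end{corollary}

\subsection{Main result for a fixed uncertainty set}

Let $\Theta_b\subseteq\R^d$ and $\Theta_c\subseteq\mathbb S^d_{++}$ be the projections of $\Theta$.

\begin{theorem}\label{thm:Theta}
Let $\Theta$ satisfy Assumption~\ref{ass:Theta}. Then the following are equivalent:
\begin{enumerate}[(i)]
\item duality holds for every $U$ satisfying Assumption~\ref{ass:U};
\item for $U=\min\{\cdot,1\}$ there is $x\in(0,1)$ with $u(x)=\inf_{y>0}[v(y)+xy]$;
\item for $U=\log$ and every $x>0$ we have $u(x)=\sup_{g\in\cC(x)\cap C_b}\inf_{\P\in\cP}\E_\P[\log g]$;
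\item $\theta(\Theta)=\theta(\Theta_b\times\Theta_c)$.
\end{enumerate}
In this case the supremum defining $u(x)$ is attained for all $U$ as in (i) and all $x>0$.
\end{theorem}

\begin{remark}
Applying Theorem~\ref{thm:Theta} to the larger set $\Theta_b\times\Theta_c$ gives, for all $U$ and $\Theta$, the bounds $u_{\kappa'}\leq u\leq u_\kappa$ with $\kappa':=\theta(\Theta_b\times\Theta_c)^2T$.
\end{remark}

\begin{remark}
The duality gaps above are not caused by irregular elements of $\cP$. The proof of Lemma~\ref{le:necessary} produces them with two models whose characteristics are bounded, uniformly elliptic, and change only at time $T/2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:abstract}}\label{sec:proof1}

We begin with standard facts on the Black--Scholes problem. A function has \emph{exponential growth} if its absolute value is at most $Ke^{K|w|}$.

\begin{lemma}\label{le:basic}
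The following holds.
\begin{enumerate}[(i)]
\item $G$ and $\Psi$ are nondecreasing and of exponential growth, $G(-\infty)=0$, and $d\Psi(w)=e^{-w}dG(w)$. For all but countably many $w$, the maximiser $G(w)$ is unique.
\item If $s>0$, $x>0$ and $U(x)<\sup U$, then $x=G_s(w)$ for exactly one $w$. In particular, $G$ is not constant.
\item For $s\geq0$, the function $u_s$ is continuous on $[0,\infty)$ with $u_s(x)\leq K(1+x^p)$, and
\begin{equation}\label{eq:BS}
u_s(G_s(w))=\Psi_s(w+s),\qquad w\in\R.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Maximisers exist by Assumption~\ref{ass:U}. For $w<z$ and any choice of maximisers,
\begin{equation*}
e^{-z}\big(G(z)-G(w)\big)\leq\Psi(z)-\Psi(w)\leq e^{-w}\big(G(z)-G(w)\big).
\end{equation*}
This yields monotonicity, the differential relation, and uniqueness off a countable set. The growth bounds follow from
\begin{equation*}
U(1)-e^{-w}\leq\Psi(w)-e^{-w}G(w)\leq K\big(1+G(w)^p\big)-e^{-w}G(w).
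\end{equation*}
Moreover, $G(w)\leq x$ if $e^{-w}>U'_-(x)$, and $G(w)>x$ if $e^{-w}<U'_+(x)$. Hence $G(-\infty)=0$, and $G(\infty)>x$ whenever $U(x)<\sup U$. As $G_s$ is then continuous and strictly increasing, Items~(i) and (ii) follow.

The bound $V(y)\leq K(1+y^{-p/(1-p)})$ carries over to $v_s$ and gives the bound on $u_s$. Being concave and upper semicontinuous, $u_s$ is continuous, with the value $-\infty$ allowed at zero. Finally, let $Z:=e^{-\sqrt s\xi-s/2}$ and $g:=G(w+s+\sqrt s\xi)$. Then $\E[Zg]=G_s(w)$ and $\E[U(g)]=\Psi_s(w+s)$. Since $U(g)\leq V(yZ)+yZg$, with equality for $y=e^{-w-s/2}$, we obtain \eqref{eq:BS}.
\end{proof}

\begin{lemma}\label{le:logconvex}
$U$ has convex risk tolerance if and only if $G$ has a positive, log-convex derivative $f$. In this case
\begin{equation}\label{eq:dictionary}
U'(G(w))=e^{-w},\qquad f=r\circ G,\qquad\alpha:=(\log f)'_+=r'_+\circ G,
\end{equation}
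and $\alpha$ is positive, bounded, nondecreasing and right-continuous.
\end{lemma}

\begin{proof}
Let $U$ have convex risk tolerance. Then $r(x)\leq r(1)x$ on $(0,1]$, so that $(\log U')'=-1/r$ gives $U'(0+)=\infty$. Assumption~\ref{ass:U} gives $U'(\infty)=0$. Hence $G(w)=(U')^{-1}(e^{-w})$. Differentiating yields \eqref{eq:dictionary}, and so $\log f$ is convex.

Conversely, let $f=G'$ be positive and log-convex, and put $\alpha:=(\log f)'_+$. Then
\begin{equation}\label{eq:tangent}
f(z)\geq f(w)e^{\alpha(w)(z-w)},\qquad z,w\in\R.
\end{equation}
Since $f$ is integrable at $-\infty$, this forces $\alpha>0$, and thus $f(-\infty)=0$. Since $G$ has exponential growth, it also forces $\alpha$ to be bounded. So $G$ is a $C^1$-diffeomorphism from $\R$ onto $(0,\infty)$. From $U=\Psi\circ G^{-1}$ and $\Psi'(w)=e^{-w}f(w)$ we get $U'=\exp(-G^{-1})$. Therefore $U$ is $C^2$ and \eqref{eq:dictionary} holds, which shows that $r$ is convex with $r(0+)=0$.
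\end{proof}

The next lemma is the link between the two directions of Theorem~\ref{thm:U}.

\begin{lemma}\label{le:gauss}
If $U$ has convex risk tolerance, then for all $s>0$
\begin{equation}\label{eq:gauss}
U(G_s(w))\geq\Psi_s\big(w+\tfrac s2\big),\qquad w\in\R.
\end{equation}
Conversely, if \eqref{eq:gauss} holds for all $s$ in some interval $(0,s_0]$, then $U$ has convex risk tolerance.
\end{lemma}

\begin{proof}
Let $U$ have convex risk tolerance. By \eqref{eq:dictionary} and Jensen's inequality,
\begin{equation*}
G_s'(w)=\E\big[r\big(G(w+\sqrt s\xi)\big)\big]\geq r(G_s(w)).
\end{equation*}
Hence $k(s,w):=U(G_s(w))$ satisfies
\begin{equation*}
\partial_sk-\tfrac12\partial_{ww}k-\tfrac12\partial_wk
=\tfrac12\,U'(G_s)\,G_s'\,\Big(\frac{G_s'}{r(G_s)}-1\Big)\geq0.
\end{equation*}
For a Brownian motion $\beta$, the process $k(s-t,w+\beta_t+\frac t2)$ is therefore a local supermartingale on $[0,s)$, and it is continuous on $[0,s]$. As $\Psi_s\leq k(s,\cdot)\leq K(1+G_s^p)$, its absolute value has an integrable supremum. Comparing $t=0$ with $t=s$ gives \eqref{eq:gauss}.

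For the converse we first linearise, so that we can mollify. Since $e^{-z}$ is a supergradient of $U$ at $G(z)$, inequality \eqref{eq:gauss} implies
\begin{equation*}
\Psi(z)+e^{-z}\big(G_s(w)-G(z)\big)\geq\Psi_s\big(w+\tfrac s2\big),\qquad w,z\in\R,\quad s\leq s_0.
\end{equation*}
Fix $w_1\in\R$ and $\varepsilon>0$, and let $\vartheta\sim\cN(w_1,\varepsilon)$. Replace $(w,z)$ by $(\vartheta,\vartheta+z)$, multiply by $e^\vartheta$, and take expectations. For $\widetilde G(z):=G_\varepsilon(w_1+z)$ and $\widetilde\Psi(z):=\E[e^\vartheta\Psi(\vartheta+z)]$ we obtain, with $s=2t$,
\begin{equation}\label{eq:linear}
\widetilde\Psi(z)+e^{-z}\big(\widetilde G_{2t}(0)-\widetilde G(z)\big)\geq\widetilde\Psi_{2t}(t).
\end{equation}
Both functions are smooth, with derivatives of exponential growth. Moreover, $\phi:=\widetilde G'>0$ and $\widetilde\Psi'(z)=e^{-z}\phi(z)$. In the following expansions, $\phi$ and its derivatives are evaluated at zero. For $z=t\phi'/\phi$, the left-hand side of \eqref{eq:linear} equals
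\begin{equation*}
\widetilde\Psi(0)+t\phi'+\tfrac{t^2}2\big(\phi'''-(\phi')^2/\phi\big)+O(t^3).
\end{equation*}
The right-hand side is given by the semigroup with generator $\mathcal L:=\partial_{zz}+\partial_z$. As $\mathcal L\widetilde\Psi(z)=e^{-z}\phi'(z)$ and $\mathcal L^2\widetilde\Psi(z)=e^{-z}(\phi'''(z)-\phi''(z))$, it equals
\begin{equation*}
\widetilde\Psi(0)+t\phi'+\tfrac{t^2}2\big(\phi'''-\phi''\big)+O(t^3).
\end{equation*}
Thus $\phi\phi''\geq(\phi')^2$. Since $w_1$ was arbitrary, $G_\varepsilon'$ is log-convex, and in particular convex.

Letting $\varepsilon\downarrow0$ shows that the third distributional derivative of $G$ is nonnegative. Hence the monotone function $G$ is $C^1$ with a convex derivative $f$, and $G_\varepsilon'\to f$ pointwise. It follows that $f(\frac{w+z}2)^2\leq f(w)f(z)$. If $f$ had a zero it would vanish identically, but $G$ is not constant. So $f$ is positive and log-convex, and Lemma~\ref{le:logconvex} applies.
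\end{proof}

Now let $U$ have convex risk tolerance. For $m\in\R$ we replace $\log f$ to the left of $m$ by its tangent. That is, we set $f^m(z):=f(z)$ for $z\geq m$ and $f^m(z):=f(m)e^{\alpha(m)(z-m)}$ for $z<m$, and
\begin{equation*}
G^m(z):=G(m)+\int_m^zf^m(w)\,dw,\qquad
\Psi^m(z):=\Psi(m)+\int_m^ze^{-w}f^m(w)\,dw.
\end{equation*}

\begin{lemma}\label{le:tangent}
Let $U$ have convex risk tolerance, and let $m\leq m'$. Then
\begin{enumerate}[(i)]
\item $\Psi\leq\Psi^m\leq\Psi^{m'}$ and $G^m\geq G>0$;
\item $\Psi^m\leq U\circ G^m$;
\item $(\Psi^m)'$ is locally Lipschitz with $0<(\Psi^m)'\leq\Psi'$, and $(\Psi^m)''\geq(\alpha(m)-1)(\Psi^m)'$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\log f$ and $\log f^m$ are convex and so dominate their tangents. Hence $f\geq f^m\geq f^{m'}$. On $[m',\infty)$ we have $\Psi=\Psi^m=\Psi^{m'}$ and $G=G^m$, so integrating to the left gives Item~(i). Consequently $U'(G^m(z))\leq U'(G(z))=e^{-z}$, which means that $(U\circ G^m)'\leq(\Psi^m)'$. As $U\circ G^m=\Psi^m$ on $[m,\infty)$, Item~(ii) follows. Item~(iii) holds because $(\Psi^m)'(z)=e^{-z}f^m(z)$ and $(\log f^m)'\geq\alpha(m)$ a.e.
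\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
\emph{Step 1: Up to time $\sigma$.}
For $t\leq\sigma$ put $X_t:=G_{\kappa-\tau_t}(w_0+W_t)\geq0$. Under an equivalent local martingale measure, $W=\beta\circ\tau$ for a Brownian motion $\beta$ on an extension of the space. As $G$ is continuous off a countable set, $G_{\kappa-s}(w_0+\beta_s)$, $0\leq s\leq\kappa$, is a continuous square integrable martingale. Together with It\^o's formula, this shows that $X=x+(h\cdot W)$ on $[0,\sigma]$, with $h$ as in Item~(ii). In the same way, writing $N$ as a time-changed Brownian motion under the original measure, optional stopping and \eqref{eq:BS} give
\begin{equation}\label{eq:J}
\E[J]=\Psi_\kappa(w_0+\kappa)=u_\kappa(x)\qquad\mbox{for}\qquad J:=\Psi_{\kappa-\tau_\sigma}(w_0+\kappa+N_\sigma).
\end{equation}

In case~(2), the processes $\tau$, $N$ and $W$ are constant after $\sigma$, and we keep $X$ constant too. By Jensen's inequality and $A_T\geq\kappa$,
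\begin{equation*}
U(X_T)\geq\Psi_{\kappa-\tau_T}(w_0+A_T+N_T)\geq J,
\end{equation*}
which proves the theorem in this case.

From now on we consider case~(1). On $\{\tau_T<\kappa\}$ we have $\sigma=T$ and $A_T+\frac12(\kappa-\tau_T)\geq\kappa$. Hence Lemma~\ref{le:gauss} yields
\begin{equation}\label{eq:early}
U(X_T)\geq\Psi_{\kappa-\tau_T}\big(w_0+W_T+\tfrac12(\kappa-\tau_T)\big)\geq J\qquad\mbox{on }\{\tau_T<\kappa\}.
\end{equation}

\emph{Step 2: The wealth after $\sigma$.}
Proposition~\ref{prop:ratchet} provides a continuous solution of
\begin{equation}\label{eq:ratchet}
Y_t=w_0+W_t-\tfrac12\int_\sigma^t\alpha(M_s)\,d\tau_s,\qquad M_t=\max_{\sigma\leq s\leq t}Y_s,\qquad\sigma\leq t\leq T.
\end{equation}
On $\{\tau_T\geq\kappa\}$ we set $X_t:=G^{M_t}(Y_t)>0$ for $t\geq\sigma$. This agrees with Step~1 at $t=\sigma$. With the smooth function $\chi(a,z):=\int_0^ze^{aw}dw$ we can write
\begin{equation*}
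X=G(M)+f(M)\,\chi\big(\alpha(M),Y-M\big).
\end{equation*}
The processes $M$, $f(M)$ and $\alpha(M)$ are nondecreasing and right-continuous, and their Stieltjes measures are carried by $\{Y=M\}$. For all $a$ we have $\chi(a,0)=\partial_a\chi(a,0)=0$ and $\partial_z\chi(a,0)=1$. Therefore $X$ has no jumps, and the terms in It\^o's formula which involve these measures add up to $dG(M)-f(M)\,dM=0$. What remains is
\begin{equation*}
dX=f^M(Y)\big(dY+\tfrac12\alpha(M)\,d\tau\big)=f^M(Y)\,dW.
\end{equation*}
Since $\ov X=G(M)$ and $f^M(Y)=f(M)+\alpha(M)(X-G(M))$, the process $h:=f^M(Y)$ satisfies \eqref{eq:rule} by \eqref{eq:dictionary}. This proves Item~(ii). Item~(iii) follows from these formulae and Proposition~\ref{prop:ratchet}.

\emph{Step 3: The utility after $\sigma$.}
We add the outstanding drift to $Y$, that is, we put
\begin{equation*}
\zeta_t:=Y_t+\tfrac12(\kappa+\tau_t)-A_t,\qquad\sigma\leq t\leq T.
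\end{equation*}
Then $d\zeta=dN+\frac12(1-\alpha(M))\,d\tau$, and $\zeta_T\leq Y_T$ by assumption. On $\{\tau_T\geq\kappa\}$ we have $\zeta_\sigma=w_0+\kappa+N_\sigma$, so that Lemma~\ref{le:tangent}(i)--(ii) gives
\begin{equation}\label{eq:ends}
U(X_T)\geq\Psi^{M_T}(Y_T)\geq\Psi^{M_T}(\zeta_T)
\qquad\mbox{and}\qquad
\Psi^{M_\sigma}(\zeta_\sigma)\geq\Psi(\zeta_\sigma)=J.
\end{equation}
Let $t_i:=\sigma\vee(iT/n)$, $0\leq i\leq n$, and put $\psi^n_t:=(\Psi^{M_{t_i}})'(\zeta_t)$ on $(t_i,t_{i+1}]$. We use Lemma~\ref{le:tangent}(i), then It\^o's formula for functions with a locally Lipschitz derivative, and then Lemma~\ref{le:tangent}(iii). This yields
\begin{align*}
\Psi^{M_{t_{i+1}}}(\zeta_{t_{i+1}})-\Psi^{M_{t_i}}(\zeta_{t_i})
&\geq\Psi^{M_{t_i}}(\zeta_{t_{i+1}})-\Psi^{M_{t_i}}(\zeta_{t_i})\\
&\geq\int_{t_i}^{t_{i+1}}\psi^n_t\,dN_t-\tfrac12\int_{t_i}^{t_{i+1}}\psi^n_t\big(\alpha(M_t)-\alpha(M_{t_i})\big)\,d\tau_t.
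\end{align*}
Let $\Xi:=\sup_{\sigma\leq t\leq T}\Psi'(\zeta_t)$, so that $0\leq\psi^n\leq\Xi$. Summing over $i$ and using \eqref{eq:early} and \eqref{eq:ends}, we obtain on the whole space
\begin{equation}\label{eq:final}
U(X_T)\geq J+\int_\sigma^T\psi^n_t\,dN_t-\tfrac12\|\alpha\|_\infty\,\Xi\,\max_i(\tau_{t_{i+1}}-\tau_{t_i}).
\end{equation}
Since $\tau_T$ and $\alpha$ are bounded, $\zeta-N$ is bounded and $\sup_t|N_t|$ has all exponential moments. As $\Psi'$ has exponential growth, $\Xi$ is square integrable. Hence the stochastic integral in \eqref{eq:final} has mean zero, and the last term tends to zero in $L^1$ as $n\to\infty$. Item~(i) now follows from \eqref{eq:J}.
\end{proof}

\section{Proof of Theorems~\ref{thm:U}~\&~\ref{thm:Theta} and Corollary~\ref{co:examples}}\label{sec:proof2}

Throughout this section we use the setting of Section~\ref{sec:main}. Note that $\pi^\top b_*=\pi^\top c_*\pi=\theta^2$. Differentiating $b^\top c^{-1}b$ along segments in $\Theta$ which start at the minimiser gives
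\begin{equation}\label{eq:FOC}
2\pi^\top b\geq\theta^2+\pi^\top c\pi\qquad\mbox{for all }(b,c)\in\Theta.
\end{equation}
For $H\in\cH$ and $\Q\in\cD$, the integral $(H\cdot S)$ is a $\Q$-supermartingale. In particular, $\E_\Q[g]\leq x$ for all $g\in\cC(x)$.

\subsection{The dual problem and a necessary condition}

The following argument by stopping and conditioning is classical; compare \cite{SST}.

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The laws with constant characteristics $(b_*,c_*)$ and $(0,c_*)$ show that $v\leq v_\kappa$. Conversely, let $\P\in\cP$ and $\Q\in\cD$ with $\Q\ll\P$. As $\P$ has an equivalent local martingale measure, its drift is $b=c\lambda$ for a predictable process $\lambda$ with $\Lambda_T<\infty$, where $\Lambda_t:=\int_0^t\lambda_s^\top c_s\lambda_s\,ds$. From $\lambda^\top c\lambda\geq2\pi^\top b-\pi^\top c\pi$, \eqref{eq:average} and \eqref{eq:FOC} we get $\Lambda_T\geq\kappa$. Let $L$ be the value of $(\lambda\cdot S)$ at the first time at which $\Lambda=\kappa$. Then $L$ has law $\cN(\kappa,\kappa)$ under $\P$ and $\cN(0,\kappa)$ under $\Q$. Thus $\E_\P[\frac{d\Q}{d\P}\,|\,L]=e^{-L+\kappa/2}$, and Jensen's inequality gives $\E_\P[V(y\frac{d\Q}{d\P})]\geq v_\kappa(y)$.

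Hence $v=v_\kappa$. Weak duality gives $u(x)\leq v(y)+xy$, and so $u\leq u_\kappa$. Finally, $v_\kappa$ is finite, convex and nonincreasing, and is therefore the conjugate of $u_\kappa$.
\end{proof}

If there is no gap, then nearly optimal strategies are pinned down along every variance schedule that ends at $Tc_*$. The next lemma records what happens when a model follows such a schedule for a while and then leaves it. We write $(B_*,C_*):=T(b_*,c_*)$.

\begin{lemma}\label{le:necessary}
Assume that $\theta>0$ and that $u(x)=u_\kappa(x)$ for some $x>0$ with $U(x)<\sup U$. Let $(B,C)\in T\Theta$ and $\ell\in(0,1)$ be such that $\Gamma:=C-\ell C_*$ is positive definite. Put
\begin{equation*}
\delta:=(1-\ell)\kappa,\qquad\eta:=\pi^\top\Gamma\pi,\qquad\gamma:=\pi^\top B-\kappa.
\end{equation*}
Then
\begin{equation}\label{eq:necessary}
u_{(a+\gamma)^2/\eta}\big(G_\delta(w)\big)\geq\Psi_\delta(w+a)\qquad\mbox{for all }a,w\in\R.
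\end{equation}
\end{lemma}

\begin{proof}
All models in this proof have characteristics which are constant in time on $[0,T/2]$ and on $(T/2,T]$. We specify them by their integrals over these two halves. Choose $g_n\in\cC(x)$ with $\inf_{\P\in\cP}\E_\P[U(g_n)]\to u_\kappa(x)$, and let $X^n=x+(H^n\cdot S)$ superhedge $g_n$. With $G_\kappa(w_0)=x$, put $\widehat g:=G(w_0+W_T)$ and $Z:=w_0+W_{T/2}$.

\emph{Step 1.}
Let $\P^0\in\cP$ be given by $\ell(B_*,C_*)$ on the first half and by $(1-\ell)(B_*,C_*)$ on the second. Let $\Q^0\in\cD$ be obtained by removing the drift, so that $d\Q^0/d\P^0=e^{-W_T+\kappa/2}$. Then $\E_{\Q^0}[\widehat g]=x$ and $\E_{\P^0}[U(\widehat g)]=u_\kappa(x)$ by \eqref{eq:BS}. The random variables
\begin{equation*}
R_n:=U(\widehat g)-U(g_n)+e^{-w_0-W_T}(g_n-\widehat g)
\end{equation*}
are nonnegative and satisfy $\E_{\P^0}[R_n]\leq u_\kappa(x)-\E_{\P^0}[U(g_n)]$. So, along a subsequence, $R_n\to0$ a.s. As $W_T$ has no atoms, $\widehat g$ is a.s.\ the unique maximiser of a concave function, by Lemma~\ref{le:basic}(i). Hence $g_n\to\widehat g$ a.s.

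Since $g_n\geq0$ and $\E_{\Q^0}[g_n]\leq\E_{\Q^0}[\widehat g]$, the convergence also holds in $L^1(\Q^0)$. Moreover, $X^n_{T/2}\geq\E_{\Q^0}[g_n|\cF_{T/2}]$ and $\E_{\Q^0}[X^n_{T/2}]\leq x$. Therefore
\begin{equation}\label{eq:pinned}
X^n_{T/2}\to\E_{\Q^0}[\widehat g\,|\,\cF_{T/2}]=G_\delta(Z)\qquad\mbox{in }L^1(\Q^0).
\end{equation}

\emph{Step 2.}
Fix $a\in\R$ and a bounded interval $I$, and put
\begin{equation*}
F:=\{Z\in I\},\qquad B_2:=\tfrac{a+\gamma}\eta\,\Gamma\pi,\qquad B_1:=B-B_2,\qquad s:=B_2^\top\Gamma^{-1}B_2=\tfrac{(a+\gamma)^2}\eta.
\end{equation*}
Note that $\pi^\top B_1=\kappa-a$. Let $\P^1$ be given by $(B_1,\ell C_*)$ on the first half. On the second half, let it be given by $(B_2,\Gamma)$ on $F$ and by $(B_*-B_1,(1-\ell)C_*)$ on $F^c$. The totals are $(B,C)$ and $(B_*,C_*)$, respectively, so $\P^1\in\cP$.

Let $\P^2$ be the same model with $F$ replaced by the empty set. It agrees with $\P^1$ on $\cF_{T/2}$ and on subsets of $F^c$. It is equivalent to $\Q^0$, with a density that has all moments. In particular, $X^n_{T/2}$ is the same random variable under $\P^1$, $\P^2$ and $\Q^0$. Furthermore,
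\begin{equation}\label{eq:P2}
\E_{\P^2}[U(\widehat g)\,|\,\cF_{T/2}]=\Psi_\delta(Z+a),\qquad\E_{\P^2}[\Psi_\delta(Z+a)]=\Psi_\kappa(w_0+\kappa)=u_\kappa(x).
\end{equation}

On $F$, the density which removes the drift of $\P^1$ on the second half has the conditional law of $e^{-\sqrt s\xi-s/2}$. Conditional weak duality thus bounds $\E_{\P^1}[U(g_n)|\cF_{T/2}]$ on $F$ by $v_s(y)+yX^n_{T/2}$ for all rational $y>0$, and hence by $u_s(X^n_{T/2})$. So
\begin{equation*}
\E_{\P^1}[U(g_n)]\leq\E_{\P^2}\big[1_F\,u_s(X^n_{T/2})+1_{F^c}\,U(g_n)\big].
\end{equation*}
By H\"older's inequality, $g_n$ and $X^n_{T/2}$ have bounded $\P^2$-moments of every order in $(p,1)$. The positive parts of the integrands on the right are therefore uniformly integrable. Fatou's lemma, Step~1 and \eqref{eq:P2} give
\begin{equation*}
u_\kappa(x)\leq u_\kappa(x)+\E_{\P^2}\big[1_{\{Z\in I\}}\big(u_s(G_\delta(Z))-\Psi_\delta(Z+a)\big)\big].
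\end{equation*}
The interval $I$ is arbitrary, and the $\P^2$-law of $Z$ is a nondegenerate normal law which does not depend on $I$. As both sides of \eqref{eq:necessary} are continuous in $w$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:U} and Corollary~\ref{co:examples}}

\begin{proof}[Proof of Theorem~\ref{thm:U}]
Assume Item~(iii). If $\theta=0$, then $U\leq u\leq u_0=U$. So let $\theta>0$. By \cite[Proposition~6.6]{NN14}, there is one predictable process $\tau$ which is a version of $\langle W\rangle$ under every $\P\in\cP$. After a change on a Borel polar set, it is continuous, nondecreasing and $\mathbb G$-adapted.

Under each $\P\in\cP$, the process $W$ satisfies Assumption~\ref{ass:W}. By \eqref{eq:average} and \eqref{eq:FOC}, its finite variation part satisfies $A_T\geq\frac12(\kappa+\tau_T)$. Hence Theorem~\ref{thm:abstract}(1) applies, and by its Item~(iii) the processes $h$ and $X$ do not depend on $\P$. Thus $h\pi\in\cH$, $X_T\in\cC(x)$ and $\inf_{\P\in\cP}\E_\P[U(X_T)]\geq u_\kappa(x)$. In view of Proposition~\ref{prop:dual}, this proves Item~(i) and the optimality of $h\pi$.

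Item~(i) implies Item~(ii), as $U$ is not constant.

Assume Item~(ii). For $\Theta_0$ we have $c_*=\mu_0/\mu_1$, $\pi=2\mu_1$ and $\theta^2=4\mu_0\mu_1$, and \eqref{eq:FOC} is an equality on all of $\Theta_0$. Put $s_0:=\kappa-\pi^2\underline cT\in(0,\kappa)$. Given $0<\eta<\delta\leq s_0$, choose $\ell:=1-\delta/\kappa$ and the point $(B,C)\in T\Theta_0$ with $\pi^2C=\kappa-\delta+\eta$. Then $\delta$ and $\eta$ are as in Lemma~\ref{le:necessary}, and $\gamma=\frac12(\eta-\delta)$. For $a=-\gamma$, inequality \eqref{eq:necessary} reads
\begin{equation*}
U(G_\delta(w))\geq\Psi_\delta\big(w+\tfrac12(\delta-\eta)\big),\qquad w\in\R.
\end{equation*}
Letting $\eta\downarrow0$ gives \eqref{eq:gauss} for all $s\leq s_0$. Item~(iii) follows from Lemma~\ref{le:gauss}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:examples}]
All these utility functions are strictly increasing and satisfy Assumption~\ref{ass:U}. In Item~(I), the risk tolerances are $x$, $x/(1-q)$ and $x-1+2/(x+2)$, which are convex and vanish at zero. In Item~(II), they are $1/\lambda$, $1+x$ and $x-4x/(x^2+6)$. The first two do not vanish at zero. The third is not convex, since $r(x)-x$ is negative and tends to zero at both ends of $(0,\infty)$. Now apply Theorem~\ref{thm:U} and Proposition~\ref{prop:dual}.
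\end{proof}

\subsection{Proof of Theorem~\ref{thm:Theta}}

We first show that the models in $\cP$ can follow any prescribed path, up to a linear term with Gaussian slope.

\begin{lemma}\label{le:steer}
Let $\varphi\colon\Omega\to[-\infty,\infty)$ be upper semicontinuous and bounded from above. Let $(B,C)\in T\Theta$, let $Z\sim\cN(B,C)$, and let $\omega\in\Omega$ satisfy $\omega_T=0$. Then
\begin{equation*}
\inf_{\P\in\cP}\E_\P[\varphi]\leq\E\big[\varphi\big((\omega_t+\tfrac tTZ)_{t\leq T}\big)\big].
\end{equation*}
\end{lemma}

\begin{proof}
Let $\beta$ be a Brownian motion with $\beta_1\sim\cN(0,C)$. For integers $j,n\geq1$ put $N_t:=\beta_{(t/T)^{1/j}}$ and $t_i:=iT/n$. Let $D$ be linear on each $[t_i,t_{i+1}]$, with $D_0:=0$ and
\begin{equation*}
D_{t_{i+1}}:=\omega_{t_{i+1}}+\tfrac{t_{i+1}}TB-\big(1-\tfrac{t_{i+1}}T\big)N_{t_i}.
\end{equation*}
By induction over $i$, the processes $N+D$ and $N$ generate the same filtration. The integrated characteristics of $N+D$ at time $T$ are therefore $(D_T,C)=(B,C)$. On $(t_i,t_{i+1}]$ the drift is a constant known at time $t_i$, and the volatility is deterministic and bounded away from zero. Girsanov's theorem, applied interval by interval, gives an equivalent martingale measure. So the law of $N+D$ belongs to $\cP$.

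As $n\to\infty$, the paths of $N+D$ converge uniformly to $\omega_t+\frac tT(B+N_t)$. As $j\to\infty$, these converge uniformly to $\omega_t+\frac tT(B+\beta_1)$. Two applications of Fatou's lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Theta}]
Item~(iv) is equivalent to
\begin{equation}\label{eq:rectangle}
\pi^\top c\pi\leq\theta^2\leq\pi^\top b\qquad\mbox{for all }(b,c)\in\Theta.
\end{equation}
Indeed, under Item~(iv) we may apply \eqref{eq:FOC} to the set $\Theta_b\times\Theta_c$, at the points $(b_*,c)$ and $(b,c_*)$. The converse follows from $b^\top c^{-1}b\geq2\pi^\top b-\pi^\top c\pi$.

\emph{(iv)$\Rightarrow$(i).}
If $\theta=0$ or $U(x)=\sup U$, the constant claim attains $u_\kappa(x)=U(x)$. Otherwise, \eqref{eq:rectangle} gives $\tau_T\leq\kappa\leq A_T$ under every $\P\in\cP$. As in the proof of Theorem~\ref{thm:U}, now using Theorem~\ref{thm:abstract}(2), we obtain duality and an optimal strategy.

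\emph{(i)$\Rightarrow$(ii)} is clear.

\emph{(ii)$\Rightarrow$(iv).}
We may assume that $\theta>0$. Here $G=\Psi=1_{[0,\infty)}$. With the standard normal distribution function $\Phi$, we thus have $G_\delta(w)=\Psi_\delta(w)=\Phi(w/\sqrt\delta)$, and \eqref{eq:BS} gives $u_s(\Phi(z))=\Phi(z+\sqrt s)$. Given $(B,C)\in T\Theta$, choose $\ell$ so small that $C-\ell C_*$ is positive definite. Then \eqref{eq:necessary} becomes
\begin{equation*}
\frac{|a+\gamma|}{\sqrt\eta}\geq\frac a{\sqrt\delta}\qquad\mbox{for all }a\in\R.
\end{equation*}
The choice $a=-\gamma$ gives $\gamma\geq0$, that is, $\pi^\top B\geq\kappa$. Letting $a\to\infty$ gives $\eta\leq\delta$, that is, $\pi^\top C\pi\leq\kappa$. This is \eqref{eq:rectangle}.

For the two remaining implications let $U=\log$. Then $u(x)=u_\kappa(x)=\log x+\frac\kappa2$ by Theorem~\ref{thm:U}.

\emph{(iv)$\Rightarrow$(iii).}
By \eqref{eq:rectangle}, the claim $g_n:=n\wedge xe^{W_T-\kappa/2}$ is dominated by $x\mathcal E(W)_T$, so $g_n\in\cC(x)\cap C_b$. Under each $\P\in\cP$ we have $\log g_n\geq(\log n)\wedge(\log x+\frac\kappa2+N_T)$, where $N_T$ is centred with variance at most $\kappa$. Hence $\inf_{\P\in\cP}\E_\P[\log g_n]\to u(x)$.

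\emph{(iii)$\Rightarrow$(iv).}
Suppose that Item~(iv) fails. Then there are $(b,c)\in\Theta$ and $c'\in\Theta_c$ with $b^\top(c')^{-1}b<\theta^2$. For $\varepsilon\in(0,1)$ put
\begin{equation*}
(B,C):=(1-\varepsilon)(B_*,C_*)+\varepsilon T(b,c),\qquad C':=(1-\varepsilon)C_*+\varepsilon Tc'.
\end{equation*}
The relative entropy of $\cN(B,C)$ with respect to $\cN(0,C')$ is
\begin{equation*}
e_\varepsilon:=\tfrac12B^\top(C')^{-1}B+\tfrac12\Big(\operatorname{tr}\big((C')^{-1}C\big)-d-\log\det\big((C')^{-1}C\big)\Big).
\end{equation*}
The second term is $O(\varepsilon^2)$. As $b^\top c^{-1}b$ is jointly convex, the first is at most $\frac\kappa2-\frac{\varepsilon T}2(\theta^2-b^\top(c')^{-1}b)$. So we can fix $\varepsilon$ with $e_\varepsilon<\frac\kappa2$.

Let $\Q'\in\cD$ have the constant characteristics $(0,C'/T)$. Under $\Q'$, the bridge $(S_t-\frac tTS_T)_{t\leq T}$ is independent of $S_T\sim\cN(0,C')$. Let $\P'$ be obtained from $\Q'$ by keeping the independent bridge and changing the law of $S_T$ to $\cN(B,C)$. Its relative entropy with respect to $\Q'$ is $e_\varepsilon$. For $g\in\cC(x)\cap C_b$, we apply Lemma~\ref{le:steer} to $\varphi=\log g$, integrate over the bridge, and use Jensen's inequality:
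\begin{equation*}
\inf_{\P\in\cP}\E_\P[\log g]\leq\E_{\P'}[\log g]\leq\log\E_{\Q'}[g]+e_\varepsilon\leq\log x+e_\varepsilon.
\end{equation*}
The right-hand side does not depend on $g$ and is smaller than $u(x)$. Hence Item~(iii) fails.
\end{proof}

\appendix
\section{Appendix: The equation with the running maximum}

We use the setting of Section~\ref{sec:abstract}. If $\alpha$ is Lipschitz, then \eqref{eq:ratchet} is solved path by path by Picard iteration. For a general convex risk tolerance, $\alpha$ is only monotone. We replace its Lipschitz constant by a maximal function, an idea used by Crippa~\&~De~Lellis~\cite{CDL} for ordinary differential equations.

\begin{proposition}\label{prop:ratchet}
Let Assumption~\ref{ass:W} hold, and let $\alpha\colon\R\to\R$ be bounded and nondecreasing. Let $(Y^n,M^n)$ be the pathwise solution of \eqref{eq:ratchet} with $\alpha$ replaced by the Lipschitz function $\alpha_n(m):=n\int_m^{m+1/n}\alpha(z)\,dz$. Then $(Y^n,M^n)$ converges a.s., uniformly in time, to a solution of \eqref{eq:ratchet}. In particular, $Y:=\limsup_nY^n$ and $M:=\limsup_nM^n$ form a solution which is a predictable Borel functional of $(W,\tau)$ and does not depend on the probability measure.
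\end{proposition}

\begin{proof}
Define
\begin{equation*}
\alpha^*(m):=\sup_{\rho>0}\frac{\alpha(m+\rho)-\alpha(m-\rho)}{2\rho},\qquad I_n:=\int_\sigma^T\alpha^*(M^n_t)\,d\tau_t.
\end{equation*}
For $n\leq k\leq\infty$, with $\alpha_\infty:=\alpha$, monotonicity gives
\begin{equation}\label{eq:maximal}
|\alpha_k(m')-\alpha_n(m)|\leq2\big(|m'-m|+\tfrac1n\big)\alpha^*(m).
\end{equation}
Since $|M^k_t-M^n_t|\leq\sup_{s\leq t}|Y^k_s-Y^n_s|$, Gronwall's lemma yields
\begin{equation*}
\sup_t|Y^k_t-Y^n_t|+\tfrac1n\leq\tfrac1ne^{I_n},\qquad n\leq k<\infty.
\end{equation*}
On $\{\liminf_nI_n<\infty\}$, the whole sequence $(Y^n)$ is therefore uniformly Cauchy. Let $Y$ be its limit and $M$ the running maximum of $Y$. By \eqref{eq:maximal},
\begin{equation*}
\int_\sigma^T|\alpha(M_t)-\alpha_n(M^n_t)|\,d\tau_t\leq\tfrac2nI_ne^{I_n},
\end{equation*}
which tends to zero along a subsequence. So $(Y,M)$ solves \eqref{eq:ratchet} on that event. By Fatou's lemma, it remains to show that $(I_n)$ is bounded in probability under an equivalent local martingale measure $\Q$ for $W$.

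Let $\ov\beta$ be the running maximum of a Brownian motion $\beta$. Its passage times $(T_l)_{l\geq0}$ form a subordinator with Laplace exponent $\sqrt{2\lambda}$. Hence, for $y\in\R$ and $\lambda>0$,
\begin{equation}\label{eq:laplace}
\E\Big[\exp\Big(-\lambda\int_0^{T_l}\alpha^*(y+\ov\beta_s)\,ds\Big)\Big]
=\exp\Big(-\int_0^l\sqrt{2\lambda\,\alpha^*(y+m)}\,dm\Big).
\end{equation}
By the Hardy--Littlewood inequality for the finite measure $d\alpha$, the set $\{\alpha^*>z\}$ has Lebesgue measure at most $K/z$. So $\sqrt{\alpha^*}$ is locally integrable. Letting $\lambda\downarrow0$ in \eqref{eq:laplace} shows that $\int_0^t\alpha^*(y+\ov\beta_s)\,ds<\infty$ a.s., for all $y$ and $t$.

Let $\ov\tau$ be a bound for $\tau_T$, and define $\Q^n$ by $d\Q^n/d\Q:=\mathcal E\big(\frac12\int_\sigma^{\,\cdot\,\vee\sigma}\alpha_n(M^n)\,dW\big)_T$. Then $\Q^n$ agrees with $\Q$ up to time $\sigma$, and $d\Q/d\Q^n$ is bounded in $L^2(\Q^n)$, uniformly in $n$. Under $\Q^n$ we have $Y^n_t=w_0+W_\sigma+\beta_{\tau_t-\tau_\sigma}$ for a Brownian motion $\beta$, on an extension of the space, which is independent of $W_\sigma$. Thus
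\begin{equation*}
I_n\leq\int_0^{\ov\tau}\alpha^*(w_0+W_\sigma+\ov\beta_s)\,ds.
\end{equation*}
The right-hand side is a.s.\ finite, and its $\Q^n$-law does not depend on $n$. By the Cauchy--Schwarz inequality, $\Q(I_n>z)\leq K\,\Q^n(I_n>z)^{1/2}$, which tends to zero as $z\to\infty$, uniformly in $n$.
\end{proof}

\end{document}
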